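\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Asynchronous proximal splitting dynamics:\\
optimal exponential rates via the relative gain array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal gradient flow and the Douglas--Rachford dynamics are the mean drifts of algorithms that activate the blocks of a separable nonsmooth term at random. We ask how fast any algorithm can converge under such activation. The objective is a known positive definite quadratic form, which couples $n$ vector blocks through an $n\times n$ matrix $M$, plus $n$ unknown convex functions accessed through proximal operators. Suppose that the off-diagonal entries of the relative gain array $\Gamma=M\circ M^{-1}$ are nonpositive, as they are for consensus and Laplacian couplings. With independent activations, the best activation probabilities, and unrestricted proximal parameters, we prove that the dimension-independent minimax mean-square error after $N$ calls is exactly $(1-1/U)^N$ in the norm induced by $M$, where $U=\frac12\sum_i(1+\sqrt{\Gamma_{ii}})$. When the proximal parameters are capped, we find the exact exponential rate for an explicit choice of probabilities. This yields the exact optimal rates of uniformly sampled gradient and proximal methods for a regularized sum of $n$ smooth strongly convex functions with condition number $\kappa$. The gradient rate extends that of the triple momentum method to every $n$, and it behaves as $1-\sqrt{3/(n\kappa)}$ for $1\ll n\ll\kappa$. For algorithms that choose their own order of calls our bounds are not exact. On these sums, such gradient methods can improve the exponent by a factor of at most $2/\sqrt3$ as $\kappa/n\to\infty$.
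\end{abstract}

\section{Introduction}

In distributed estimation, control, and learning, the objective function often consists of a simple coupling term and many local terms, each known to one agent. Splitting methods handle the local terms through their gradients or proximal operators. When the agents are not synchronized, these evaluations become available one at a time and in random order~\cite{iutz,compes}.

Hassan-Moghaddam and Jovanovi\'c~\cite{hasjov} represented the proximal gradient flow and the Douglas--Rachford (DR) dynamics as feedback systems $\dot z=-z+\mathcal T(z)$. They proved global exponential stability using integral quadratic constraints (IQCs), and they tuned the proximal parameter to obtain the best certified rate. It is natural to ask what the best rate is when the dynamics themselves may be redesigned. A flow can be sped up by rescaling time, so this question requires a limit on how often the nonlinear terms are evaluated. The form of these systems suggests one. If each block $z_i$ jumps to $\mathcal T_i(z)$ at the ticks of its own unit-rate Poisson clock, then the mean drift is exactly $-z+\mathcal T(z)$. We therefore look for the best rate that any algorithm can achieve with one oracle call per tick.

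Exact answers are known for several deterministic oracle models. The IQC framework~\cite{lesrecpac} led to the triple momentum method~\cite{tmm}. Its rate is optimal for one smooth strongly convex function, and its time-varying counterpart is optimal for every horizon~\cite{item,dritay}. Exactly optimal forward-backward methods are given in~\cite{optista,proxitem}; for recent work on IQC synthesis, see~\cite{miller,abdel}.

Less is known under random activation. Jump-system IQCs certify the rates of given methods~\cite{huseiran}, and Poisson clocks have been used to design accelerated ones~\cite{even}. For a sum of $n$ functions with condition number $\kappa$, accuracy $\epsilon$ can be reached with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ calls~\cite{lanzhou,katyusha,defazio}, and the constants were improved in~\cite{zhousocheng,conric}. The lower bounds of~\cite{lanzhou,woosre,arjsha} identify the order $\sqrt{n\kappa}$ but leave the optimal rate undetermined. The difficulty is that a hard instance must be fixed before the order of the calls is drawn.

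In this paper, we obtain matching upper and lower bounds. They depend on the coupling through its relative gain array~\cite{bristol} rather than its condition number.
\begin{itemize}
\item For every positive definite quadratic coupling, we construct an asynchronous proximal gradient method with an explicit mean-square rate (Theorem~\ref{thm.upper}).
\item Under a sign condition on the relative gains, and for independent activations with explicit probabilities, we show that no algorithm has a better dimension-independent rate. With unrestricted proximal parameters, the two bounds are equal for every horizon and these probabilities are the best ones (Theorem~\ref{thm.exact}).
\item We deduce closed forms for the optimal rates of uniformly sampled gradient and proximal methods on regularized sums of smooth strongly convex functions (Theorem~\ref{thm.sum}).
\end{itemize}
We also give bounds, which are not exact, for algorithms that choose their own order of calls (Theorem~\ref{thm.any}). None of the lower bounds assumes that the algorithm is linear, deterministic, or confined to the span of earlier answers.

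The lower bounds use two known devices: chains built from maxima of affine functions~\cite{nemyud,dritay}, and randomly oriented functions that ignore small components of a query~\cite{woosre}. The new step is to join the chains into a tree indexed by all possible sequences of calls. The unresolved error then evolves as the mass of a branching process, and each call removes exactly the fraction predicted by the upper bound.

Section~\ref{sec.setup} specifies the problem and the oracle model. Section~\ref{sec.upper} presents the algorithm, Section~\ref{sec.lower} the lower bounds, and Section~\ref{sec.sum} the application to sums. Section~\ref{sec.end} states what remains open. The hard instances are constructed in the appendix.

\section{Problem formulation and background}
\label{sec.setup}

Let $z=(z_1,\dots,z_n)$ with $z_i\in\R^d$. Matrices and vectors with scalar entries act blockwise: $(Mz)_i=\sum_jM_{ij}z_j$, $b^Tz=\sum_ib_iz_i$, and $h\otimes r=(h_1r,\dots,h_nr)$ for $r\in\R^d$. For $P\succeq0$ we write $\|z\|_P^2=\sum_{i,j}P_{ij}\inner{z_i}{z_j}$. The vectors $e_i$ form the standard basis of $\R^n$, and $\one$ is the vector of ones. We study
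\begin{equation}
\minimize_z\quad \tfrac12\|z\|_M^2+\sum_{i=1}^n g_i(z_i),
\label{eq.main}
\end{equation}
where $M\succ0$ is a known symmetric $n\times n$ matrix and the $g_i$ are unknown proper, closed, convex functions. The unique solution $z^\star$ is characterized by
\begin{equation}
-(Mz^\star)_i\in\partial g_i(z_i^\star),\qquad i=1,\dots,n.
\label{eq.opt}
\end{equation}
The composite problem of minimizing $f(x)+g(Tx)$ takes this form when $f=\frac12\|\cdot\|_Q^2$ with $Q\succ0$, the matrix $T$ has full row rank, and $g$ is block separable. In that case $z=Tx$ and $M=(TQ^{-1}T^T)^{-1}$. Sums of nonquadratic smooth functions are reduced to~\eqref{eq.main} in Section~\ref{sec.sum}.

\subsection{Oracle model and minimax error}

A call to agent $i$ specifies a point $\xi\in\R^d$ and a finite parameter $0<\mu\le\bar\mu_i$. It returns
\[
p=\prox_{\mu g_i}(\xi):=\argmin_{p'}\Big(g_i(p')+\tfrac1{2\mu}\|p'-\xi\|^2\Big)
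\]
and the value $g_i(p)$. Note that $(\xi-p)/\mu\in\partial g_i(p)$. The caps $\bar\mu_i\in(0,\infty]$ are given. Finite caps model gradient oracles, because $(\xi-p)/\mu$ is the gradient of the Moreau envelope of $g_i$ with parameter $\mu$.

The active agents $i_1,i_2,\dots$ are drawn independently with probabilities $\pi_i>0$, and each activation allows one call. An algorithm selects its queries and its output $z^N$ as arbitrary Borel functions of the earlier answers and a private random seed. It may also know the whole activation sequence in advance. The dimension-independent minimax error is
\begin{equation}
\cR_N(\pi):=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\|z^\star\|_M\le1}\ \E\,\|z^N-z^\star\|_M^2,
\label{eq.risk}
\end{equation}
where the inner supremum is over the functions $g_1,\dots,g_n$. We write $\cR_N^{\rm any}$ for the same quantity when the algorithm selects the agents itself, adaptively and at random.

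\subsection{Relative gain array}

Let $H:=M^{-1}$. The relative gain array~\cite{bristol} of $M$ has the entries $\Gamma_{ij}:=M_{ij}H_{ij}$. It is symmetric and its rows sum to one. The Cauchy--Schwarz inequality gives $\Gamma_{ii}\ge1$. Our exact lower bounds require the following condition.

\begin{assumption}
\label{as.rga}
$\Gamma_{ij}\le0$ for all $i\ne j$.
\end{assumption}

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Assumption~\ref{as.rga} therefore holds whenever $M$ or $M^{-1}$ has nonpositive off-diagonal entries. In particular, it holds for any weighted graph Laplacian plus a positive diagonal matrix.

\subsection{The cost of an agent}

The function
\[
u_i(s):=\frac{H_{ii}+2s+M_{ii}s^2}{4s}
\]
decreases on $(0,s_i^\circ]$, where $s_i^\circ:=\sqrt{H_{ii}/M_{ii}}$. Its minimum is $u_i(s_i^\circ)=(1+\sqrt{\Gamma_{ii}})/2\ge1$. Define
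\begin{equation}
s_i:=\max\{s\in(0,s_i^\circ]:\ s\le\bar\mu_iu_i(s)\},\qquad
u_i:=u_i(s_i),\qquad U:=\sum_iu_i,
\label{eq.su}
\end{equation}
and
\begin{equation}
h_i:=(M^{-1}+s_iI)e_i,\qquad\text{so that}\qquad h_i^TMh_i=4s_iu_i.
\label{eq.h}
\end{equation}
For each $i$, either $s_i=s_i^\circ$ or $s_i=\bar\mu_iu_i$. We say that the caps are \emph{inactive} if $\bar\mu_i\ge s_i^\circ$ for all $i$. In that case $s_i=s_i^\circ$ and
\begin{equation}
U=\frac12\sum_{i=1}^n\big(1+\sqrt{\Gamma_{ii}}\big).
\label{eq.U}
\end{equation}

\section{Exponential stability of asynchronous proximal dynamics}
\label{sec.upper}

We first derive a dissipation inequality for a single call and then average it over the active agent. The stored point $p$ below lets a call with parameter $\mu$ imitate a call with a larger parameter $s$. Stored points of this kind appear in~\cite{guler,lanzhou}.

\begin{lemma}
\label{lem.step}
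Let $g$ be proper, closed, and convex, let $b,c\in\R^k$, and let $z^\star\in(\R^d)^k$ satisfy $c^Tz^\star\in\partial g(b^Tz^\star)$. Set
\[
\Delta(p):=g(p)-g(b^Tz^\star)-\inner{c^Tz^\star}{p-b^Tz^\star}\ge0.
\]
Let $P\succeq0$, $\lambda>0$, and $0<\mu\le s$ satisfy
\begin{equation}
\lambda\,(b-sc)(b-sc)^T\preceq4sP,
\label{eq.lmi}
\end{equation}
and put $h:=P^\dagger(b-sc)$. Given $z$ and $p\in\operatorname{dom}g$, define
\begin{equation}
\begin{aligned}
\xi&=(1-\tfrac\mu s)\,p+\tfrac\mu s\,(b+sc)^Tz,\qquad p^+=\prox_{\mu g}(\xi),\\
z^+&=z-\tfrac\lambda2\,h\otimes\big(\tfrac1\mu(\xi-p^+)-c^Tz\big).
\end{aligned}
\label{eq.step}
\end{equation}
Then, with $\tilde z:=z-z^\star$, $\tilde z^+:=z^+-z^\star$, and $\beta:=\lambda s/\mu$,
\begin{equation}
\|\tilde z^+\|_P^2+\beta\Delta(p^+)\le\|\tilde z\|_P^2+\lambda\inner{b^T\tilde z}{c^T\tilde z}+(\beta-\lambda)\Delta(p).
\label{eq.diss}
\end{equation}
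If $\mu=s$, the point $p$ is not needed and the last term is absent.
\end{lemma}

\begin{proof}
Condition~\eqref{eq.lmi} gives $Ph=b-sc$ and $\lambda h^TPh\le4s$. Let
\[
q:=\tfrac1\mu(\xi-p^+),\qquad r:=q-c^Tz,\qquad \hat p:=p^++(\tfrac s\mu-1)(p^+-p).
\]
By~\eqref{eq.step}, $\hat p+sq=(b+sc)^Tz$, that is, $\hat p=b^Tz-sr$. Hence
\[
\psi:=\inner{\hat p-b^Tz^\star}{q-c^Tz^\star}
=\inner{b^T\tilde z}{c^T\tilde z}+\inner{(b-sc)^T\tilde z}{r}-s\|r\|^2.
\]
Expanding the update of $z$ gives
\[
\|\tilde z^+\|_P^2\le\|\tilde z\|_P^2-\lambda\inner{(b-sc)^T\tilde z}{r}+\lambda s\|r\|^2
=\|\tilde z\|_P^2+\lambda\inner{b^T\tilde z}{c^T\tilde z}-\lambda\psi.
\]
Finally, $q-c^Tz^\star\in\partial\Delta(p^+)$ and $\Delta(b^Tz^\star)=0$. Two applications of the subgradient inequality give $\psi\ge\Delta(p^+)+(\frac s\mu-1)(\Delta(p^+)-\Delta(p))$, and~\eqref{eq.diss} follows.
\end{proof}

For problem~\eqref{eq.main}, set
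\[
\rho:=\min_i\frac{\pi_i}{u_i},\qquad \lambda_i:=\frac{\rho}{\pi_i},\qquad
\mu_i:=\min\{s_i,\bar\mu_i\},\qquad J:=\{i:\mu_i<s_i\}.
\]
Each agent in $J$ stores a point $p_i$. The algorithm holds $z=0$ until every agent in $J$ has been active once, and it uses those calls to set $p_i=\prox_{\mu_ig_i}(0)$. From then on, an activation of agent $i$ triggers the update
\begin{equation}
\begin{aligned}
\xi&=(1-\tfrac{\mu_i}{s_i})\,p_i+\tfrac{\mu_i}{s_i}\big(z_i-s_i(Mz)_i\big),\qquad p_i^+=\prox_{\mu_ig_i}(\xi),\\
z^+&=z-\tfrac{\lambda_i}2\,h_i\otimes\big(\tfrac1{\mu_i}(\xi-p_i^+)+(Mz)_i\big).
\end{aligned}
\label{eq.alg}
\end{equation}

\begin{theorem}
\label{thm.upper}
For every $M\succ0$, algorithm~\eqref{eq.alg} satisfies
\[
\E\,\|z^N-z^\star\|_M^2\le c\,(1-\rho)^N\|z^\star\|_M^2,\qquad N\ge0,
\]
where $c$ depends only on $M$, $\pi$, and the caps. If the caps are inactive, then $c=1$.
\end{theorem}

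\begin{proof}
Update~\eqref{eq.alg} is~\eqref{eq.step} with $P=M$, $b=e_i$, and $c=-Me_i$. Condition~\eqref{eq.lmi} holds by~\eqref{eq.h}, because $\lambda_i\le1/u_i$. For $i\in J$, definition~\eqref{eq.su} gives $\beta_i=\lambda_is_i/\bar\mu_i\le1$. Let
\[
V:=\|\tilde z\|_M^2+\sum_{i\in J}\beta_i\Delta_i(p_i).
\]
We average~\eqref{eq.diss} over $i$, dropping the nonnegative term $\beta_i\Delta_i(p_i^+)$ for $i\notin J$. Since $\pi_i\lambda_i=\rho$ and $\sum_i\inner{\tilde z_i}{(M\tilde z)_i}=\|\tilde z\|_M^2$, the conditional expectation satisfies
\[
\E V^+\le V-\rho\Big(\|\tilde z\|_M^2+\sum_{i\in J}\Delta_i(p_i)\Big)\le(1-\rho)V.
\]
If the caps are inactive, then $J$ is empty and the proof is complete.

Otherwise, let $\tau$ be the length of the start-up phase and let $y^\star:=-Mz^\star$. The initial points satisfy
\[
\Delta_i(p_i)\le\inner{p_i-z_i^\star}{-p_i/\mu_i-y_i^\star}\le\frac{\|z_i^\star+\mu_iy_i^\star\|^2}{4\mu_i}.
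\]
Thus $V\le c_0\|z^\star\|_M^2$ at time $\tau$, for a constant $c_0\ge1$. The claim follows with $c=c_0\,\E(1-\rho)^{-\tau}$. This constant is finite because $\mathbb P(\tau>k)\le\sum_{i\in J}(1-\pi_i)^k$, and because $u_i\ge s_i/\bar\mu_i>1$ implies $\pi_i>\rho$ for $i\in J$.
\end{proof}

\begin{remark}
With inactive caps, the last factor in~\eqref{eq.alg} is
\[
G_i(z):=\tfrac1{s_i}\big(z_i-\prox_{s_ig_i}(z_i-s_i(Mz)_i)\big),
\]
which is the $i$th block of the generalized gradient map. The mean drift is $-\frac\rho2(M^{-1}+\diag(s_i))\,G(z)$. It is the proximal gradient flow of~\cite{hasjov} with blockwise parameters and a constant preconditioner. Like DR splitting, the method needs linear solves with the quadratic part. These are not counted as oracle calls.
\end{remark}

\section{Fundamental limits on the convergence rate}
\label{sec.lower}

All of our lower bounds follow from the next lemma, which is proved in the appendix. In it, $\omega_j$ represents the part of the error that is waiting for a call to agent $j$. Such a call removes a fraction $1/u_j$ of this part and redistributes the rest. The data $h_i$, $s_i$, and $u_i$ in the lemma need not be those of Section~\ref{sec.setup}.

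\begin{lemma}
\label{lem.tree}
Let $h_i\in\R^n$ and $s_i>0$ for $i=1,\dots,n$, and put
\[
a_i:=(h_i)_i,\qquad a_i':=(Mh_i)_i,\qquad u_i:=\frac{a_i+s_ia_i'}{4s_i},\qquad \nu_i:=a_i-s_ia_i'.
\]
Suppose that, for every $i$,
\begin{enumerate}
\item[(i)] $h_i^TMh_i=4s_iu_i$, $\ a_i\ge2s_i$, and $0\le\nu_i\le a_i$;
\item[(ii)] $\nu_i=0$ or $\bar\mu_iu_i\le s_i$;
\item[(iii)] $(h_i)_j(Mh_i)_j\le0$ for $j\ne i$.
\end{enumerate}
Define the nonnegative matrix $A$ and the matrices $\Phi_j$ by
\[
A_{ii}:=\frac{\nu_i(a_i-2s_i)}{4s_iu_ia_i},\qquad
A_{ji}:=-\frac{(h_i)_j(Mh_i)_j}{2u_ia_i}\ \ (j\ne i),\qquad
\Phi_j:=I-(I-A)e_je_j^T.
\]
Then the $i$th column of $A$ sums to $1-1/u_i$.

Moreover, let $\omega$ be a probability vector, let $W\succeq0$, and set $c_W:=\min_ih_i^TWh_i/(2a_i)$. Let $i_1\dots i_N$ be a random activation sequence of finite mean length that is independent of the instance. For every $\eta>0$ and all sufficiently large $d$, every algorithm has an instance with $\|z^\star\|_M\le1$ and
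\begin{equation}
\E\,\|z^N-z^\star\|_W^2\ge c_W\,\E\big[\one^T\Phi_{i_N}\cdots\Phi_{i_1}\omega\big]-\eta.
\label{eq.tree}
\end{equation}
If the algorithm selects its $N$ agents itself, then~\eqref{eq.tree} holds with the expectation on the right replaced by the minimum over $i_1,\dots,i_N$.
\end{lemma}

Since $4s_iu_i+\nu_i=2a_i$, we have
\begin{equation}
\frac{h_i^TMh_i}{2a_i}=1-\frac{\nu_i}{2a_i}\in[\tfrac12,1].
\label{eq.chi}
\end{equation}
Thus $c_M\ge1/2$, and $c_M=1$ if all $\nu_i$ vanish.

\subsection{Independent activations}

We obtain the worst case by applying Lemma~\ref{lem.tree} to the directions along which algorithm~\eqref{eq.alg} moves.

\begin{theorem}
\label{thm.exact}
Let Assumption~\ref{as.rga} hold, let $u_i$ and $U$ be given by~\eqref{eq.su}, and let $\pi_i^\star:=u_i/U$.
\begin{enumerate}
\item[(a)] For arbitrary caps and all $N\ge0$,
\[
\tfrac12\,(1-1/U)^N\le\cR_N(\pi^\star)\le c\,(1-1/U)^N,
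\]
where $c$ is the constant of Theorem~\ref{thm.upper}.
\item[(b)] If the caps are inactive, so that $U$ is given by~\eqref{eq.U}, then for all $N\ge0$,
\[
\min_\pi\cR_N(\pi)=\cR_N(\pi^\star)=(1-1/U)^N.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm.upper} with $\rho=1/U$. For the lower bounds, take $s_i$ and $h_i$ from~\eqref{eq.su} and~\eqref{eq.h}. Then
\[
a_i=H_{ii}+s_i,\qquad a_i'=1+s_iM_{ii},\qquad \nu_i=H_{ii}-M_{ii}s_i^2,\qquad
(h_i)_j(Mh_i)_j=s_i\Gamma_{ij}\ \ (j\ne i),
\]
and the two definitions of $u_i$ agree. Condition (i) follows from~\eqref{eq.h} and $s_i\le s_i^\circ=H_{ii}/\sqrt{\Gamma_{ii}}\le H_{ii}$. Condition (ii) holds because $s_i=s_i^\circ$ or $s_i=\bar\mu_iu_i$. Condition (iii) is Assumption~\ref{as.rga}.

(a) The column sums of $A$ give $\one^T\Phi_j=\one^T-e_j^T/u_j$. Therefore $\sum_j\pi_j^\star\one^T\Phi_j=(1-1/U)\one^T$. By independence, the expectation on the right of~\eqref{eq.tree} equals $(1-1/U)^N$.

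(b) Now $\nu_i=0$, $a_i=2s_iu_i$, and $c_M=1$. We can write
\begin{equation}
I-A=C\diag\Big(\frac1{4u_i^2}\Big),\qquad C_{ii}:=4u_i^2,\qquad C_{ij}:=\Gamma_{ij}\ \ (i\ne j).
\label{eq.C}
\end{equation}
Since $\Gamma_{ii}=(2u_i-1)^2$ and $\Gamma\one=\one$, we have $(C\one)_i=4u_i$. The symmetric matrix $C$ is thus strictly diagonally dominant, and so it is positive definite.

For any $\pi$, let $D:=\diag(\pi_i/(4u_i^2))$. Then $\sum_j\pi_j\Phi_j=I-CD$. The matrix $D^{1/2}CD^{1/2}$ is positive definite with unit trace, so $S:=I-D^{1/2}CD^{1/2}\succeq0$. Take $\omega$ proportional to $D^{-1}\one$, and let $\zeta:=D^{-1/2}\one$. Jensen's inequality over the spectrum of $S$ gives
\[
\one^T(I-CD)^N\omega=\frac{\zeta^TS^N\zeta}{\zeta^T\zeta}
\ge\Big(\frac{\zeta^TS\zeta}{\zeta^T\zeta}\Big)^N
=\Big(1-\frac{U}{\sum_iu_i^2/\pi_i}\Big)^N.
\]
By the Cauchy--Schwarz inequality, $\sum_iu_i^2/\pi_i\ge U^2$. Hence $\cR_N(\pi)\ge(1-1/U)^N$.
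\end{proof}

\begin{remark}
\label{rem.poisson}
Suppose that the agents have independent Poisson clocks with rates $\Lambda\pi_i^\star$. The number $N$ of calls up to time $t$ satisfies $\E(1-1/U)^N=\mathrm e^{-\Lambda t/U}$. Algorithm~\eqref{eq.alg} does not depend on the horizon, and Lemma~\ref{lem.tree} allows a random one. Theorem~\ref{thm.exact} therefore holds in continuous time, with $\mathrm e^{-\Lambda t/U}$ in place of $(1-1/U)^N$.
\end{remark}

\begin{remark}
Let $\kappa$ be the condition number of $M$. With the best proximal parameter, the nonlinear term of the DR dynamics is a contraction with factor $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$~\cite{gisboy}. For unit-rate clocks, this certifies the mean-square rate $1-\sigma^2=4\sqrt\kappa/(1+\sqrt\kappa)^2$. With inactive caps, algorithm~\eqref{eq.alg} has the rate $\min_i2/(1+\sqrt{\Gamma_{ii}})$. This is never smaller, by the Kantorovich inequality $\Gamma_{ii}\le(1+\kappa)^2/(4\kappa)$, and it can be much larger. For example, let $M$ be a positive multiple of $I$ plus the Laplacian of a ring. Then $\pi^\star$ is uniform and $\Gamma_{ii}\to(1+\kappa)/(2\sqrt\kappa)$ as $n\to\infty$. On long rings the optimal rate is therefore of order $\kappa^{-1/4}$, whereas $1-\sigma^2$ is of order $\kappa^{-1/2}$.
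\end{remark}

\subsection{Arbitrary activation rules}

We next bound what can be gained from cyclic, reshuffled, greedy, or other rules for selecting the agents. Part (b) uses one separate chain per agent, as in~\cite{lanzhou}, with the single-function rate of~\cite{dritay}.

\begin{theorem}
\label{thm.any}
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as.rga} hold and let the caps be inactive. Then
\[
\cR_N^{\rm any}\ge\frac{U-N}{U+N}.
\]
Thus every algorithm needs at least $U/3$ calls to halve the worst-case mean-square error, while algorithm~\eqref{eq.alg} with $\pi=\pi^\star$ needs at most $\lceil U\ln2\rceil$.
\item[(b)] Let $M\succ0$ be arbitrary and let $\bar\mu_i<H_{ii}$ for all $i$. Then
\[
\cR_N^{\rm any}\ge\frac1{2n}\,\mathrm e^{-N/\underline U},\qquad
\underline U:=\frac12\sum_i\big(\sqrt{H_{ii}/\bar\mu_i}-1\big).
\]
If, in addition, $\bar\mu_iM_{ii}\le1$ for all $i$, then $U\le\frac2{\sqrt3}\,\underline U+\frac54n$.
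\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the data of Theorem~\ref{thm.exact}(b) and the probability vector $\omega^0:=C\one/(4U)$. Fix a sequence of agents. Let $\omega^k:=\Phi_{i_k}\omega^{k-1}$, and set
\[
m_k:=\one^T\omega^k,\qquad E_k:=(\omega^k)^TC^{-1}\omega^k.
\]
By~\eqref{eq.C}, $\Phi_j\omega=\omega-Ce_j\omega_j/C_{jj}$. A call to agent $j$ therefore lowers $m_k$ by $\omega_j/u_j$ and lowers $E_k$ by $\omega_j^2/(4u_j^2)$. The Cauchy--Schwarz inequality gives $m_k^2\le4UE_k$, with equality for $k=0$. Consequently, for $N\ge1$,
\[
\frac{(1-m_N)^2}{N}\le\sum_{k=1}^N(m_{k-1}-m_k)^2=4(E_0-E_N)\le\frac{1-m_N^2}{U}.
\]
This implies $m_N\ge(U-N)/(U+N)$, and Lemma~\ref{lem.tree} gives the claim.

(b) Let $\epsilon_i:=\sqrt{\bar\mu_i/H_{ii}}<1$, and define $\hat s_i\in(0,H_{ii})$ by $2\hat s_i/(H_{ii}+\hat s_i)=\epsilon_i$. We apply Lemma~\ref{lem.tree} to $\hat s_i$ and $\hat h_i:=(1+\hat s_i/H_{ii})M^{-1}e_i$. For these data,
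\[
a_i=H_{ii}+\hat s_i,\qquad a_i'=\frac{a_i}{H_{ii}},\qquad
\hat u_i=\frac{a_i^2}{4\hat s_iH_{ii}}=\frac{\hat s_i}{\bar\mu_i},\qquad
(M\hat h_i)_j=0\ \ (j\ne i).
\]
Conditions (i)--(iii) follow. The matrix $A$ is diagonal, with
\[
A_{ii}=1-1/\hat u_i=(1-\epsilon_i)^2\ge\mathrm e^{-1/\underline u_i},\qquad
\underline u_i:=\tfrac12(1/\epsilon_i-1).
\]
In any sequence of $N$ calls, some agent $i$ is called at most $N\underline u_i/\underline U$ times. The choice $\omega=\one/n$ gives the lower bound.

If $\bar\mu_iM_{ii}\le1$, then $\bar\mu_iu_i(s_i^\circ)\le\sqrt{\Gamma_{ii}}/M_{ii}=s_i^\circ$, so $s_i=\bar\mu_iu_i$. Substituting this into the definition of $u_i$ gives
\begin{equation}
(4-\bar\mu_iM_{ii})\,u_i^2-2u_i=H_{ii}/\bar\mu_i.
\label{eq.quad}
\end{equation}
Hence $3u_i^2-2u_i\le\epsilon_i^{-2}$, and so $u_i\le\frac23+\frac1{\sqrt3\,\epsilon_i}\le\frac2{\sqrt3}\,\underline u_i+\frac54$.
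\end{proof}

\section{Optimal rates for sums of strongly convex functions}
\label{sec.sum}

We now consider
\begin{equation}
\minimize_{x\in\R^d}\quad\sum_{i=1}^nf_i(x)+g(x).
\label{eq.sum}
\end{equation}

\begin{assumption}
\label{as.sum}
We have $n\ge2$. Each $f_i$ is $m$-strongly convex and has an $L$-Lipschitz gradient, where $0<m<L$ and $\kappa:=L/m$. The function $g$ is proper, closed, and convex.
\end{assumption}

At each step an index $i$ is drawn uniformly and independently. In the \emph{gradient model}, the algorithm then evaluates $f_i$ and $\nabla f_i$ at one point. In the \emph{proximal model}, it evaluates $\prox_{\mu f_i}$ at one point, with any $\mu>0$. Proximal steps on $g$ are free in both models. Let $\mathcal S_N$ be the minimax value of $\E\|x^N-x^\star\|^2$, defined as in~\eqref{eq.risk}, over the instances that satisfy
\begin{equation}
\|x^\star\|^2+L^{-2}\sum_i\|\nabla f_i(x^\star)\|^2\le1.
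\label{eq.norm}
\end{equation}

\begin{theorem}
\label{thm.sum}
Let Assumption~\ref{as.sum} hold. There are constants $c_1,c_2>0$, which depend only on $n$ and $\kappa$, such that
\[
c_1(1-1/U)^N\le\mathcal S_N\le c_2(1-1/U)^N,\qquad N\ge0,
\]
where, in the gradient and proximal models respectively, $U$ equals
\begin{align}
U_{\rm grad}&=n\,\frac{n+\sqrt{n^2+(3n+1-1/\kappa)(n-1+\kappa)}}{3n+1-1/\kappa},
\label{eq.Ugrad}\\
U_{\rm prox}&=\frac{n+\sqrt{(n-1+\kappa)(n-1+1/\kappa)}}{2}.
\label{eq.Uprox}
\end{align}
The lower bounds already hold for $g=0$. The upper bounds use one proximal step on $g$ per iteration. Furthermore, gradient methods that select their own indices have minimax error at least $c_1\mathrm e^{-N/\underline U}$, where $\underline U=\frac12\big(\sqrt{n(n-1+\kappa)}-n\big)$.
\end{theorem}

\begin{proof}
\emph{Reduction.} Scale the objective so that $L-m=1$, which gives $m=1/(\kappa-1)$. By Moreau's theorem~\cite[Theorem~18.15]{baucom}, a function is convex with a $1$-Lipschitz gradient if and only if it is the Moreau envelope, with parameter one, of a proper, closed, convex function. The admissible $f_i$ are therefore exactly the functions
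\[
f_i(x)=\tfrac m2\|x\|^2+\min_{z_i}\big(g_i(z_i)+\tfrac12\|z_i-x\|^2\big).
\]
Evaluating $f_i$ and $\nabla f_i$ is equivalent to calling $g_i$ with parameter $1$. Evaluating $\prox_{\mu f_i}$ is equivalent to evaluating the proximal operator of $g_i$ with parameter $1+\mu/(1+\mu m)$, which ranges over $(1,\kappa)$.

For $g=0$, eliminating $x$ gives problem~\eqref{eq.main} with
\[
M=I-\frac{\one\one^T}{nL},\qquad H=I+\frac{\one\one^T}{nm},\qquad
x^\star=\frac{\one^Tz^\star}{nL},\qquad \nabla f_i(x^\star)=Lx^\star-z_i^\star.
\]
Assumption~\ref{as.rga} holds, with $M_{ii}=(n-1+1/\kappa)/n$ and $H_{ii}=(n-1+\kappa)/n$. We take $\bar\mu_i=1$ in the gradient model and $\bar\mu_i=\infty$ in the proximal model. All agents then share the same $s_i=s$ and $u_i=u$, so $\pi^\star$ is uniform. Equations~\eqref{eq.quad} and~\eqref{eq.U} give~\eqref{eq.Ugrad} and~\eqref{eq.Uprox}.

In both models $1<s\le s_i^\circ\le\sqrt\kappa$, where the last inequality uses $n\ge2$. The parameter $\min\{s,\bar\mu_i\}$ is thus available from the oracle for $f_i$. We also record two forms of the definition of $u$:
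\begin{equation}
4su=(1+s)^2+\frac{(\kappa-1)(\kappa-s^2)}{n\kappa},\qquad
U=\frac{(n-1)(1+s)^2}{4s}+\frac{(\kappa+s)^2}{4\kappa s}.
\label{eq.twoforms}
\end{equation}

\emph{Lower bounds.} Estimating $x^\star$ is the same as estimating $z^\star$ in the seminorm given by $W=\one\one^T/(nL)^2$. The vectors $h_i$ and $\hat h_i$ in the proofs of Theorems~\ref{thm.exact}(a) and~\ref{thm.any}(b) have positive entries. Hence $c_W>0$, and those proofs apply with $c_W$ in place of $c_M$. The left side of~\eqref{eq.norm} is at most a constant times $\|z^\star\|_M^2$. The rescaling $g_i\mapsto\theta^2g_i(\cdot/\theta)$, with $\theta$ depending only on $n$ and $\kappa$, therefore enforces~\eqref{eq.norm} at the cost of a constant factor.

\emph{Upper bounds.} To include $g$, we use the state $\zeta=(x,y_1,\dots,y_n)$, and we set $y_i^\star:=\nabla f_i(x^\star)-mx^\star$. Define $b_i,c_i\in\R^{n+1}$ by
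\[
b_i^T\zeta=x-y_i,\quad c_i^T\zeta=y_i\quad(i\ge1),\qquad
b_0^T\zeta=x,\quad c_0^T\zeta=-nmx-\sum_{i\ge1}y_i.
\]
With $g_0:=g$, optimality gives $c_i^T\zeta^\star\in\partial g_i(b_i^T\zeta^\star)$ for $i=0,\dots,n$. Let $\Pi_i:=\frac12(b_ic_i^T+c_ib_i^T)$, and let $P_\gamma:=-\sum_{i\ge1}\Pi_i-\gamma\Pi_0$. For $\zeta\in\R^{n+1}$,
\[
\zeta^TP_\gamma\zeta=\sum_{i\ge1}\Big(y_i-\frac{1-\gamma}2x\Big)^2+n\varphi(\gamma)x^2,\qquad
\varphi(\gamma):=m\gamma-\frac{(1-\gamma)^2}4.
\]
Choose $\gamma:=(\kappa-s)/(\kappa+s)$. Then
\[
\varphi(\gamma)=\frac{\kappa(\kappa-s^2)}{(\kappa-1)(\kappa+s)^2}\ge0,\qquad
(b_i-sc_i)^T\zeta=-(1+s)\Big(y_i-\frac{1-\gamma}2x\Big)+\frac{\kappa-s^2}{\kappa+s}\,x.
\]
The Cauchy--Schwarz inequality and~\eqref{eq.twoforms} show that~\eqref{eq.lmi} holds for $i\ge1$, with $P=P_\gamma$ and $\lambda=1/u$.

Next, let $\gamma':=\gamma/(1-1/U)$. By~\eqref{eq.twoforms}, $U>1/(1-\gamma^2)$, and so $\gamma<\gamma'<1/\gamma$. The function $\varphi$ is strictly concave, and $\varphi(1/\gamma)=\varphi(\gamma)/\gamma^2\ge0$. Hence $P_{\gamma'}\succ0$. Let $\inner{\cdot}{\cdot}_*$ be the inner product defined by $P_{\gamma'}^{-1}$, and set $s_0:=\|b_0\|_*/\|c_0\|_*$ and $\lambda_0:=\gamma'-\gamma$. Then
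\[
\frac{\|b_0-s_0c_0\|_*^2}{4s_0}=\frac{\|b_0\|_*\|c_0\|_*-\inner{b_0}{c_0}_*}2
=-\lambda_{\min}\big(P_{\gamma'}^{-1/2}\Pi_0P_{\gamma'}^{-1/2}\big)\le\frac1{\lambda_0},
\]
because $P_{\gamma'}+\lambda_0\Pi_0=P_\gamma\succeq0$. Thus~\eqref{eq.lmi} also holds for $(b_0,c_0,s_0,\lambda_0)$, with $P=P_{\gamma'}$.

Each iteration applies~\eqref{eq.step} twice. The first step uses the sampled $g_i$, with $P=P_\gamma$, $\lambda=1/u$, and $\mu=\min\{s,\bar\mu_i\}$. The second uses $g$, with $P=P_{\gamma'}$, $\lambda=\lambda_0$, and $\mu=s=s_0$. In the gradient model, where $\beta=1$, let $\Sigma:=\sum_{i\ge1}\Delta_i(p_i)$. In the proximal model, let $\Sigma:=0$. Since
\[
P_\gamma+\frac1U\sum_{i\ge1}\Pi_i=(1-1/U)P_{\gamma'},
\]
Lemma~\ref{lem.step} shows that the two steps satisfy
\[
\E\big[\|\tilde\zeta^+\|_{P_\gamma}^2+\Sigma^+\big]\le(1-1/U)\big(\|\tilde\zeta\|_{P_{\gamma'}}^2+\Sigma\big),
\qquad
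\|\tilde\zeta^{++}\|_{P_{\gamma'}}^2\le\|\tilde\zeta^+\|_{P_\gamma}^2.
\]
The function $\|\tilde\zeta\|_{P_{\gamma'}}^2+\Sigma$ therefore contracts in expectation by the factor $1-1/U$. It dominates a positive multiple of $\|x-x^\star\|^2$. We start from $\zeta=0$ and treat the start-up phase as in Theorem~\ref{thm.upper}, which completes the proof.
\end{proof}

\begin{remark}
Setting $n=1$ in~\eqref{eq.Ugrad} gives $1-1/U_{\rm grad}=(1-1/\sqrt\kappa)^2$. This is the optimal factor for the squared distance found in~\cite{tmm,item,dritay,proxitem}. As $\kappa/n\to\infty$,
\[
U_{\rm grad}\sim n\sqrt{\frac{\kappa}{3n+1}},\qquad
U_{\rm prox}\sim\frac{\sqrt{(n-1)\kappa}}2,\qquad
\underline U\sim\frac{\sqrt{n\kappa}}2.
\]
In this limit, no rule for selecting gradients improves the exponent by more than the factor $\sqrt{4n/(3n+1)}<2/\sqrt3$. For $1\ll n\ll\kappa$, the leading term $2/\sqrt{n\kappa}$ of $1/U_{\rm prox}$ is already attained by the refinements of Point-SAGA in~\cite{zhousocheng,conric}. Theorem~\ref{thm.sum} shows that this term cannot be improved under uniform sampling.
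\end{remark}

\section{Concluding remarks}
\label{sec.end}

We have determined the best dimension-independent exponential rate for a class of composite problems whose separable terms are activated independently at random. The result requires nonpositive off-diagonal relative gains and activation probabilities proportional to the costs $u_i$. With unrestricted proximal parameters, a preconditioned asynchronous proximal gradient method is exactly optimal for every horizon. The same analysis gives the exact optimal rates of uniformly sampled methods for regularized sums of smooth strongly convex functions.

Two questions remain open. We do not know the exact rate when Assumption~\ref{as.rga} fails or when the activation probabilities are arbitrary. We also do not know it for algorithms that choose their own order. For sums with gradient oracles and $1\ll n\ll\kappa$, our bounds place the optimal exponent of such algorithms between $\sqrt{3/(n\kappa)}$ and $\sqrt{4/(n\kappa)}$, to leading order.

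\appendix
\section{Proof of Lemma~\ref{lem.tree}}

\emph{Step 1: masses on a tree.} By (i), $-\sum_{j\ne i}(h_i)_j(Mh_i)_j=a_ia_i'-4s_iu_i$. Hence
\[
2u_ia_i\sum_jA_{ji}=\Big(a_ia_i'+\frac{\nu_ia_i}{2s_i}\Big)-(4s_iu_i+\nu_i)=2u_ia_i-2a_i,
\]
which gives the column sums.

Consider words over the alphabet $\{1,\dots,n\}$. The \emph{type} $t(v)$ of a nonempty word $v$ is its last letter. Fix a small $\eta'>0$. Give the one-letter word $j$ the mass $(1-\eta')\omega_j$, and define the masses of longer words by $m_{vj}:=A_{j,t(v)}m_v$. For a word $v$ of type $i$, define $\alpha_v\ge0$ by $m_v=2u_ia_i\alpha_v^2$. Then
\begin{equation}
\alpha_v^2\,h_i^TWh_i=\frac{h_i^TWh_i}{2a_i}\,\frac{m_v}{u_i},\qquad
\frac{m_v}{u_i}=m_v-\sum_jm_{vj}.
\label{eq.tele}
\end{equation}
The total mass of the words of length $k$ tends to zero geometrically. The sum of $m_{v'}/u_{t(v')}$ over a word $v$ and all its extensions therefore telescopes to $m_v$.

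After the calls $i_1\dots i_k$, we say that a word is \emph{known} if it is a subsequence of $i_1\dots i_k$. The set $\cK$ of known words contains the empty word and is closed under taking prefixes. A call to agent $j$ replaces it by
\[
\cK^+:=\cK\cup\{vj:v\in\cK\}.
\]
The \emph{frontier} is the set of unknown words whose proper prefixes are all known. A call to agent $j$ replaces each frontier word of type $j$ by its $n$ one-letter extensions. It thus multiplies the vector of frontier masses, grouped by type, by $\Phi_j$. Every unknown word has exactly one prefix in the frontier. After $N$ calls, we obtain from~\eqref{eq.tele} that
\begin{equation}
\sum_{v\notin\cK}\alpha_v^2\,h_{t(v)}^TWh_{t(v)}\ge(1-\eta')\,c_W\,\one^T\Phi_{i_N}\cdots\Phi_{i_1}\omega.
\label{eq.front}
\end{equation}
Fix a depth $K_0\ge1$ such that the words longer than $K_0$ contribute at most $\eta'$ in total to the left side. Let $\cV$ be the finite set of nonempty words of length at most $K_0$.

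\medskip
\emph{Step 2: the instance.} Let $(w_v)_{v\in\cV}$ be orthonormal vectors in $\R^d$, and set
\[
\bar z:=\sum_{v\in\cV}\alpha_v\,h_{t(v)}\otimes w_v,\qquad \bar y:=-M\bar z.
\]
By~\eqref{eq.chi} and~\eqref{eq.tele}, $\|\bar z\|_M^2\le1-\eta'$. Fix $R>\max_j\|\bar z_j\|$. This number and the constants in the $O(\cdot)$ terms below do not depend on $d$ or on the choice of the $w_v$.

For agent $j$, partition $\cV$ together with the empty word into chains $v_0,\dots,v_K$. Here $v_0$ does not end in $j$, $v_{k+1}=v_kj$, and $v_K$ has length $K_0$. On one chain, write $p_k:=\inner p{w_{v_k}}$ and $\alpha_k:=\alpha_{v_k}$, and let $\alpha_{K+1}:=0$. Define affine functions of $p\in\R^d$ by
\begin{equation}
\begin{aligned}
\ell_0&:=0,\qquad
\ell_1:=\inner{\bar y_j}{w_{v_0}}\,p_0-2u_j\alpha_1p_1,\\
\ell_{k+1}&:=\ell_k+\nu_j\alpha_k\Big(\frac{p_k}{2s_j}-\alpha_k\Big)-2u_j\alpha_{k+1}p_{k+1},\qquad 1\le k\le K.
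\end{aligned}
\label{eq.ell}
\end{equation}
If $v_0$ is the empty word, we omit $\ell_0$ and the term containing $p_0$. For $\epsilon\ge0$, let
\begin{equation}
g_j(p):=\sum_{\text{chains}}\ \max_{k\le K+1}\big(\ell_k(p)-k\epsilon\big)\quad\text{if }\|p\|\le R,
\qquad g_j(p):=+\infty\quad\text{otherwise}.
\label{eq.hard}
\end{equation}

We claim that $\bar z$ solves~\eqref{eq.main} when $\epsilon=0$. At $p=\bar z_j$ we have $p_k=\alpha_ka_j$ for $k\ge1$. If $v_0$ is nonempty, we also have $\inner{\bar y_j}{w_{v_0}}p_0=A_{j,t(v_0)}m_{v_0}$. By the definition of $A$, every increment in~\eqref{eq.ell} then has the form
\[
\ell_{k+1}(\bar z_j)-\ell_k(\bar z_j)=A_{j,t(v_k)}\,m_{v_k}-2u_ja_j\alpha_{k+1}^2.
\]
This is zero for $k<K$ and nonnegative for $k=K$. Hence $\ell_{K+1}$ attains the maximum at $\bar z_j$. For $k\ge1$, the coefficient of $p_k$ in $\ell_{K+1}$ is
\[
\alpha_k\Big(\frac{\nu_j}{2s_j}-2u_j\Big)=-\alpha_ka_j'=\inner{\bar y_j}{w_{v_k}},
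\]
and the coefficient of $p_0$ is $\inner{\bar y_j}{w_{v_0}}$. Summing over the chains gives $\bar y_j\in\partial g_j(\bar z_j)$, which is~\eqref{eq.opt}.

For $\epsilon>0$, the objective changes by $O(\epsilon)$ uniformly on its domain. By strong convexity, its minimizer satisfies $\|z^\star-\bar z\|_M^2=O(\epsilon)$. We fix $\epsilon>0$ so small that $\|z^\star\|_M\le1$ and $\|z^\star-\bar z\|_W\le\eta'$.

\medskip
\emph{Step 3: what one call reveals.} Suppose that agent $j$ is called at $(\xi,\mu)$ when the known set is $\cK$. On each chain, let $k^*$ be the number of known words, so that these words are $v_0,\dots,v_{k^*-1}$. Define $\tilde g_j$ as in~\eqref{eq.hard}, but keep only the pieces with $k\le k^*$. The function $\tilde g_j$ depends only on the vectors $w_v$ with $v\in\cK^+$.

Let $\xi^\perp$ be the component of $\xi$ orthogonal to the $w_v$ with $v\in\cK\cap\cV$. Call the query \emph{good} if
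\begin{equation}
|\inner{\xi}{w_v}|\le\delta\,\|\xi^\perp\|\qquad\text{for all }v\in\cV\setminus\cK.
\label{eq.good}
\end{equation}
We show that $g_j$ and $\tilde g_j$ give the same answer to every good query, provided that $\delta>0$ is small enough.

Let $p:=\prox_{\mu\tilde g_j}(\xi)$. The optimality condition reads $\theta p=\xi-\mu q$. Here $\theta\ge1$ accounts for the constraint $\|p\|\le R$, and $q$ is a subgradient of the sum of the retained maxima. In particular, $q$ lies in the span of the $w_v$ with $v\in\cK^+$. If $\delta^2|\cV|\le3/4$, then~\eqref{eq.good} shows that the component of $\xi$ orthogonal to all $w_v$ has norm at least $\|\xi^\perp\|/2$. This component is $\theta$ times the corresponding component of $p$, so $\|\xi^\perp\|\le2\theta R$. It follows that
\begin{equation}
|\inner p{w_v}|\le2\delta R\qquad\text{for }v\in\cV\setminus\cK^+.
\label{eq.small}
\end{equation}
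This bound applies to all coordinates of a chain with $k^*=0$, and to the coordinates $k>k^*$ of every other chain.

Now let $1\le k^*\le K$. The coordinate $p_{k^*}$ enters $\tilde g_j$ only through the piece $\ell_{k^*}$ of its own chain, where its coefficient is $-2u_j\alpha_{k^*}$. Hence $p_{k^*}\le2\delta R+2\mu u_j\alpha_{k^*}$. By (ii), either $\nu_j=0$ or
\[
\frac{p_{k^*}}{2s_j}-\alpha_{k^*}\le\frac{\delta R}{s_j}.
\]
Together with~\eqref{eq.ell},~\eqref{eq.small}, and $\nu_j\ge0$, this gives $\ell_{k+1}(p)-\ell_k(p)\le O(\delta)$ for $k^*\le k\le K$ on every chain. The constant does not depend on $\xi$, $\mu$, or $\cK$. Fix $\delta$ so small that these increments are less than $\epsilon$. At $p$, every omitted piece of~\eqref{eq.hard} then lies strictly below the piece $k^*$. Thus $g_j=\tilde g_j$ in a neighborhood of $p$. By convexity, $p=\prox_{\mu g_j}(\xi)$, and the two function values agree.

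\medskip
\emph{Step 4: random orientation.} Let $d>|\cV|$. Draw the orthonormal family $(w_v)$ uniformly, independently of the seed and of any external activation sequence. Consider the \emph{ideal run}, in which every call is answered using $\tilde g_j$. By induction, each query and the output of this run are determined by the seed, the external sequence, and the vectors $w_v$ of the words known at that time. If the algorithm selects the agents, its selections are determined in the same way.

Conditionally on this information, each remaining $w_v$ is uniformly distributed on the unit sphere of the orthogonal complement of the known vectors. Therefore
\[
\E\,\inner{\xi}{w_v}^2\le\frac{\|\xi^\perp\|^2}{d-|\cV|}.
\]
By Markov's inequality and a union bound, the probability that some query of the ideal run is not good is at most
\[
\frac{|\cV|\,\E N}{\delta^2(d-|\cV|)}.
\]
This is at most $\eta'$ for all large $d$. On the complementary event, Step~3 shows that the actual run coincides with the ideal one.

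Let $R'$ be the maximum of $\|z\|_W$ over $\|z\|_M\le1$. We may assume that all outputs satisfy $\|z^N\|_W\le R'$, because radial projection onto this set does not increase the error. Let $\hat z^N$ be the output of the ideal run. Then
\[
\E\,\|z^N-z^\star\|_W^2\ge\E\,\|\hat z^N-\bar z\|_W^2-(4R'^2+4R')\,\eta'.
\]
Conditionally on the information available at the end of the ideal run, the part of $\bar z$ carried by the unknown words has mean zero and a fixed norm. Consequently,
\[
\E\,\|\hat z^N-\bar z\|_W^2\ge\E\sum_{v\in\cV\setminus\cK}\alpha_v^2\,h_{t(v)}^TWh_{t(v)}.
\]
Combining these bounds with~\eqref{eq.front}, and choosing $\eta'$ small in terms of $\eta$, proves~\eqref{eq.tree} on average over the orientation. Hence~\eqref{eq.tree} holds for at least one orientation. If the algorithm selects the agents, we bound the right side of~\eqref{eq.front} from below by its minimum over all sequences of length $N$. \qed

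\end{document}
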